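\documentclass[11pt]{amsart}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}

\title[Norm and local phase retrieval by Gabor systems]{On norm and local phase retrieval by Gabor systems of vectors and planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much the intensities of a Gabor system reveal, in the worst case, about the norm of a signal. For every non-zero window in $L^2(\R^d)$ and every lattice, the supremum of $\|f\|^2/\|h\|^2$ over complex signals with the same intensities equals the ratio $B/A$ of the optimal frame bounds. Hence, whatever its redundancy, a Gabor system does norm retrieval if and only if it is a tight frame. For Bessel systems whose ambiguity function vanishes on no entire coset of the adjoint lattice, the only bounded quadratic forms determined by the intensities are those of Gabor multipliers. We then show that tightness is no longer needed when the window is replaced by a two-dimensional subspace. On the lattices $\Z^d\times b\Z^d$ with $b\leq 1/52$, we give explicit planes whose time-frequency shifts do norm retrieval with any prescribed value of $B/A$. For $d=1$ we give planes whose shifts determine every signal up to a unimodular constant on each interval of length one. No single window does this on these lattices.
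\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

Frames go back to the work of Duffin and Schaeffer \cite{DS}. When Daubechies, Grossmann and Meyer \cite{DGM} brought them into signal analysis, one of their main examples was the family of time-frequency shifts of a fixed window. Such families are the subject of this paper. Unless we say otherwise, Hilbert spaces are complex, and inner products are linear in the first variable.

\begin{definition}
The \emph{optimal bounds} of a countable family $\{\varphi_i\}_{i\in I}$ in a Hilbert space $\cH$ are
\[
A=\inf_{\|x\|=1}\sum_{i\in I}|\langle x,\varphi_i\rangle|^2,\qquad
B=\sup_{\|x\|=1}\sum_{i\in I}|\langle x,\varphi_i\rangle|^2 .
\]
The family is \emph{Bessel} if $B<\infty$, a \emph{frame} if also $A>0$, and a \emph{tight frame} if also $A=B$. For subspaces with orthogonal projections $\{P_i\}_{i\in I}$ we use the same terms, with $\|P_ix\|^2$ in place of $|\langle x,\varphi_i\rangle|^2$.
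\end{definition}

We put $B/A=\infty$ when $A=0$ or $B=\infty$.

Many detectors record only the intensities $|\langle x,\varphi_i\rangle|^2$. Balan, Casazza and Edidin \cite{BCE} began the frame-theoretic study of recovering $x$ from such data. The more modest aim of recovering $\|x\|$ was singled out in \cite{BCC}.

\begin{definition}
Subspaces of $\cH$ with orthogonal projections $\{P_i\}_{i\in I}$ do \emph{norm retrieval} if
\[
\|P_ix\|=\|P_iy\|\quad\text{for all } i\in I
\]
forces $\|x\|=\|y\|$. They do \emph{phase retrieval} if it forces $y=cx$ with $|c|=1$. A family of vectors has either property when the lines they span have it.
\end{definition}

A tight frame does norm retrieval, since one can add up the intensities. At the lowest redundancy the converse is essentially true.

\begin{theorem}[\cite{CGJT}, \cite{TH}]\label{known}
A basis for $\R^N$ does norm retrieval only if it is orthogonal. More generally, subspaces of $\R^N$ whose dimensions add up to $N$ do norm retrieval only if they are mutually orthogonal.
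\end{theorem}

Tran and Huynh \cite{TH} prove rigidity theorems of the same kind for two proper subspaces, and for $N$ hyperplanes with independent normals. For unstructured families, redundancy destroys this rigidity. Generic frames of $2N-1$ vectors in $\R^N$ do phase retrieval \cite{BCE}, and three suitable hyperplanes recover the norm by a nonlinear formula \cite{CGJT}, \cite[Theorem 2.5]{TH}. This raises the question of whether nonlinear recovery of the norm is available for the redundant structured families used in applications, and whether subspaces have an advantage over vectors there.

For $z=(x,\omega)$ and $z'=(x',\omega')$ in $\R^{2d}$, let
\[
\rho(z)f(t)=e^{2\pi i\omega\cdot(t-x/2)}f(t-x),\qquad [z,z']=\omega\cdot x'-\omega'\cdot x .
\]
The operators $\rho(z)$ are unitary on $L^2(\R^d)$, and
\begin{equation}\label{weyl}
\rho(z)\rho(z')=e^{\pi i[z,z']}\rho(z+z'),\qquad \rho(z)^*=\rho(-z).
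\end{equation}

\begin{definition}
Let $0\neq g\in L^2(\R^d)$ and write $g_z=\rho(z)g$. For a full-rank lattice $\Lambda\subset\R^{2d}$, the family $\{g_\lambda\}_{\lambda\in\Lambda}$ is the \emph{Gabor system} with window $g$. Its \emph{ambiguity function} and \emph{adjoint lattice} are
\[
a(\xi)=\langle\rho(\xi)g,g\rangle,\qquad
\Lambda^\circ=\{\kappa\in\R^{2d}:[\kappa,\lambda]\in\Z\text{ for all }\lambda\in\Lambda\}.
\]
\end{definition}

Background on these systems can be found in \cite{G}. Duality theory describes the tight ones.

\begin{theorem}[see \cite{DLL}, \cite{JL}]\label{WR}
A Gabor system is a tight frame if and only if $a(\kappa)=0$ for all $\kappa\in\Lambda^\circ\setminus\{0\}$.
\end{theorem}

The intensities $|\langle f,g_\lambda\rangle|^2$ form the sampled spectrogram of $f$. They are the data of ptychography with a coherent probe. A partially coherent probe produces a sum of spectrograms \cite{TM}, and projection onto the shifts of a subspace is the case of equally weighted orthonormal modes. After counterexamples of Alaifari and Wellershoff \cite{AW} for the Gaussian, Grohs and Liehr established the following barrier. They extended it to classes of lattices in higher dimensions in \cite{GL2}.

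\begin{theorem}[\cite{GL1}]\label{barrier}
No Gabor system does phase retrieval in $L^2(\R)$.
\end{theorem}

Phase retrieval becomes possible if the spectrograms of four suitable windows are recorded separately \cite{GLR}. Theorem \ref{barrier} does not say which features of a signal survive in a single spectrogram, or whether a fine lattice determines at least its norm.

In Section 2 we show that, for every window and every lattice, the worst-case ambiguity of $\|f\|^2$ is exactly $B/A$ (Theorem \ref{main} and Corollary \ref{gabor}). Thus no processing of the intensities has a better worst-case guarantee than adding them up, and the rigidity of Theorem \ref{known} holds for Gabor systems at every redundancy. For Bessel systems satisfying a non-vanishing condition on $a$, we also find all bounded quadratic forms that the intensities determine (Theorem \ref{mult}). In Section 3 we turn to subspaces, on the lattices $\Z^d\times b\Z^d$ with $b\leq1/52$. We construct planes whose shifts do norm retrieval while being arbitrarily far from tight (Theorem \ref{anyratio}). For $d=1$ we construct planes whose shifts recover every signal locally up to a phase (Theorem \ref{local}). We do not obtain phase retrieval, with a single global phase, on all of $L^2(\R)$.

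\section{Properties of Gabor systems doing norm retrieval}

The first theorem of this section uses only the group structure, so we prove it in that generality. Let $\Gamma$ be a countable abelian group. Let $\pi$ be a projective unitary representation of $\Gamma$ on $\cH$, so that
\[
\pi(0)=I,\qquad \pi(\mu)\pi(\nu)=c(\mu,\nu)\pi(\mu+\nu),\qquad |c(\mu,\nu)|=1 .
\]
Besides Gabor systems in $L^2(\R^d)$, this covers finite and discrete Gabor systems and lattice translates of a function. Define unitary operators $L_\mu$ on $\ell^2(\Gamma)$ by
\[
L_\mu\delta_\nu=c(\mu,\nu)\delta_{\mu+\nu}.
\]

The following lemma is the main step. Behind it is the classical fact that left and right twisted convolutions commute, which also underlies duality theory \cite{DLL}. The additional observation is that complex conjugation, up to a unimodular factor, interchanges the two.

\begin{lemma}\label{key}
Let $Q_1$ and $Q_2$ be non-zero orthogonal projections on $\ell^2(\Gamma)$ which commute with every $L_\mu$. Then there are non-zero sequences $u$ in the range of $Q_1$ and $v$ in the range of $Q_2$ such that $|u(\lambda)|=|v(\lambda)|$ for all $\lambda\in\Gamma$.
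\end{lemma}

\begin{proof}
Let $p_i=Q_i\delta_0$. Then $Q_i\delta_\mu=Q_iL_\mu\delta_0=L_\mu p_i$. Hence $p_i\neq0$, and for $w\in\ell^2(\Gamma)$,
\[
(Q_iw)(\lambda)=\sum_{\mu+\nu=\lambda}w(\mu)c(\mu,\nu)p_i(\nu).
\]

We next find a function $\beta:\Gamma\to\T$ such that
\begin{equation}\label{beta}
\beta(\mu+\nu)=\beta(\mu)\beta(\nu)c(\mu,\nu)c(\nu,\mu).
\end{equation}
For the representation \eqref{weyl} we may take $\beta=1$. In general, the function $s(\mu,\nu)=c(\mu,\nu)c(\nu,\mu)$ is a symmetric $2$-cocycle, so the product
\[
(t,\mu)(t',\nu)=(tt's(\mu,\nu),\mu+\nu)
\]
makes $\T\times\Gamma$ an abelian group. Since $\T$ is divisible, the projection onto $\Gamma$ has a homomorphic section $\mu\mapsto(\beta(\mu),\mu)$. This gives \eqref{beta}.

Put $u=Q_1(\beta\overline{p_2})$ and $v=Q_2(\beta\overline{p_1})$. Then
\begin{align*}
u(\lambda)&=\sum_{\mu+\nu=\lambda}\beta(\mu)c(\mu,\nu)\,\overline{p_2(\mu)}\,p_1(\nu),\\
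v(\lambda)&=\sum_{\mu+\nu=\lambda}\beta(\nu)c(\nu,\mu)\,p_2(\mu)\,\overline{p_1(\nu)} .
\end{align*}
By \eqref{beta}, $v(\lambda)=\beta(\lambda)\overline{u(\lambda)}$. In particular $|u|=|v|$.

It remains to arrange that $u\neq0$. Condition \eqref{beta} is preserved if we multiply $\beta$ by a character $\chi$ of $\Gamma$. Choose $\mu_0,\nu_0$ with $p_2(\mu_0)p_1(\nu_0)\neq0$, and let $\lambda=\mu_0+\nu_0$. As a function of $\chi$, the new value of $u(\lambda)$ is the Fourier transform of the sequence
\[
\mu\longmapsto\beta(\mu)c(\mu,\lambda-\mu)\,\overline{p_2(\mu)}\,p_1(\lambda-\mu).
\]
This sequence is summable and is non-zero at $\mu_0$. So $u(\lambda)\neq0$ for some $\chi$.
\end{proof}

\begin{definition}
The \emph{norm ambiguity} of a family $\{\varphi_i\}_{i\in I}$ in $\cH$ is
\[
\alpha=\sup\left\{\frac{\|x\|^2}{\|y\|^2}:\ y\neq0,\ |\langle x,\varphi_i\rangle|=|\langle y,\varphi_i\rangle|\text{ for all }i\in I\right\}.
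\]
\end{definition}

If some $x_0\neq0$ is orthogonal to every $\varphi_i$, then the pairs $(y+tx_0,y)$ show that $\alpha=\infty$. It follows that a family does norm retrieval exactly when $\alpha=1$.

\begin{theorem}\label{main}
Let $0\neq g\in\cH$ and $g_\lambda=\pi(\lambda)g$. Assume that
\[
\mathcal D=\Big\{x\in\cH:\sum_{\lambda\in\Gamma}|\langle x,g_\lambda\rangle|^2<\infty\Big\}
\]
is dense in $\cH$. Then the norm ambiguity of $\{g_\lambda\}_{\lambda\in\Gamma}$ equals the ratio $B/A$ of its optimal bounds.
\end{theorem}

\begin{proof}
Let $T:\mathcal D\to\ell^2(\Gamma)$ be given by $(Tx)(\lambda)=\langle x,g_\lambda\rangle$. If the family is a frame and $|Tx|=|Ty|$, then
\[
A\|x\|^2\leq\|Tx\|^2=\|Ty\|^2\leq B\|y\|^2 .
\]
Thus $\alpha\leq B/A$ in all cases. If $\ker T\neq\{0\}$, then $\alpha=\infty$ and we are done. So assume that $T$ is injective.

The operator $T$ is closed and densely defined. Let $S=T^*T$, and let $T=US^{1/2}$ be the polar decomposition. Then $U$ is an isometry, and $A$ and $B$ are the infimum and the supremum of the spectrum $\sigma(S)$. Since $S$ is injective, $0$ is not an isolated point of $\sigma(S)$. Hence $A$ and $B$ are also the infimum and the supremum of $\sigma(S)\setminus\{0\}$.

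The identity
\[
\langle\pi(\mu)x,g_{\mu+\nu}\rangle=c(\mu,\nu)\langle x,g_\nu\rangle
\]
shows that $\pi(\mu)\mathcal D=\mathcal D$ and $T\pi(\mu)=L_\mu T$. By uniqueness of the polar decomposition, $U\pi(\mu)=L_\mu U$, and $\pi(\mu)$ commutes with the spectral projections of $S$.

Fix $s_1,s_2\in\sigma(S)\setminus\{0\}$ and $r>1$. Let $E_i\neq0$ be the spectral projection of $S$ for the interval $[s_i/r,\,s_ir]$. Then $Q_i=UE_iU^*$ is the orthogonal projection onto $T(E_i\cH)$, and it commutes with every $L_\mu$. Lemma \ref{key} gives non-zero vectors $x\in E_1\cH$ and $y\in E_2\cH$ with $|Tx|=|Ty|$. For these vectors,
\[
s_1r\|x\|^2\geq\|Tx\|^2=\|Ty\|^2\geq\frac{s_2}{r}\|y\|^2 .
\]
Therefore $\alpha\geq s_2/(r^2s_1)$. Letting $r\to1$ and taking the supremum over $s_1$ and $s_2$, we obtain $\alpha\geq B/A$.
\end{proof}

\begin{corollary}\label{gabor}
Let $\Lambda\subset\R^{2d}$ be a lattice and let $0\neq g\in L^2(\R^d)$. The norm ambiguity of $\{g_\lambda\}_{\lambda\in\Lambda}$ is $B/A$. In particular:
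\begin{enumerate}
\item The system does norm retrieval if and only if it is a tight frame.
\item Its intensities determine the norm up to a bounded factor if and only if it is a frame.
\item The windows that fail norm retrieval on $\Lambda$ form an open dense subset of $L^2(\R^d)\setminus\{0\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
A Schwartz function $f$ generates a Bessel system on every lattice \cite{G}, and $|\langle f,g_\lambda\rangle|=|\langle g,f_{-\lambda}\rangle|$. So $\mathcal D$ contains the Schwartz class, and Theorem \ref{main} applies. This gives (1) and (2). By (1) and Theorem \ref{WR}, the windows doing norm retrieval are the common zeros of the forms $g\mapsto\langle\rho(\kappa)g,g\rangle$ with $0\neq\kappa\in\Lambda^\circ$. Each of these is a non-zero continuous quadratic form, so its zero set is closed and has empty interior.
\end{proof}

\begin{example}
The ambiguity function of a Gaussian has no zeros. So on every lattice, however fine, there are two signals of different norms with the same sampled Gaussian spectrogram.
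\end{example}

\begin{remark}
For a frame, the estimate $(AB)^{-1/2}\sum_\lambda|\langle f,g_\lambda\rangle|^2$ gives $\|f\|^2$ within a factor $\sqrt{B/A}$ in either direction. By Corollary \ref{gabor}, no function of the intensities achieves a smaller factor for all $f$.
\end{remark}

\begin{remark}
Part (3) of Corollary \ref{gabor} is the Gabor counterpart of the perturbation statements \cite[Theorems 3.15 and 3.20]{TH} for total dimension below $2N-1$ in $\R^N$. We do not use those statements, and the openness asserted there can fail. In $\R^3$, let $\varphi_{1,2}=(1,\pm\epsilon,0)$ and $\varphi_{3,4}=(1,1,\pm1)$. For every $\epsilon\neq0$,
\[
\|x\|^2=\frac{\langle x,\varphi_3\rangle^2+\langle x,\varphi_4\rangle^2}{2}-\frac{\langle x,\varphi_1\rangle^2-\langle x,\varphi_2\rangle^2}{2\epsilon}.
\]
The frame obtained for $\epsilon=0$, however, does not distinguish $(1,0,0)$ from $(1,-2,0)$.
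\end{remark}

We now ask which other quadratic quantities are determined by the intensities. For this we need explicit pairs of indistinguishable signals. Building such pairs from shifts of the reflected window is the idea of Grohs and Liehr \cite{GL1,GL2}. Let $Jf(t)=f(-t)$ and $\check g_z=\rho(z)Jg$.

\begin{lemma}\label{pairs}
If $z-z'\in\Lambda^\circ$, then $\check g_z+i\check g_{z'}$ and $\check g_z-i\check g_{z'}$ have the same intensities with respect to $\{g_\lambda\}_{\lambda\in\Lambda}$.
\end{lemma}

\begin{proof}
Since $J\rho(w)J=\rho(-w)$, the operator $\rho(w)J$ is self-adjoint for every $w$. By \eqref{weyl},
\[
\langle\check g_z,g_\lambda\rangle=e^{-\pi i[\lambda,z]}\langle\rho(z-\lambda)Jg,g\rangle\in e^{-\pi i[\lambda,z]}\,\R .
\]
As $[\lambda,z-z']$ is an integer, $\langle\check g_{z'},g_\lambda\rangle$ lies on the same real line in $\mathbb C$. Finally, $|s+it|=|s-it|$ for real $s$ and $t$.
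\end{proof}

This already settles the case of the orthogonal complements.

\begin{proposition}
For every Gabor system, the hyperplanes $\{g_\lambda^\perp\}_{\lambda\in\Lambda}$ do norm retrieval and fail phase retrieval.
\end{proposition}

\begin{proof}
We may assume that $\|g\|=1$. The squared norm of the projection of $f$ onto $g_\lambda^\perp$ is $\|f\|^2-|\langle f,g_\lambda\rangle|^2$. This tends to $\|f\|^2$ as $|\lambda|\to\infty$, because $\rho(z)\to0$ weakly as $|z|\to\infty$. So the hyperplanes do norm retrieval.

Fix $0\neq\kappa\in\Lambda^\circ$. We can choose $z$ so that
\[
\langle\check g_{z+\kappa},\check g_z\rangle=e^{-\pi i[z,\kappa]}a(-\kappa)
\]
is real. Then $\check g_z\pm i\check g_{z+\kappa}$ have the same norm, and they have the same intensities by Lemma \ref{pairs}. The powers of $\rho(\kappa)$ tend weakly to zero, so $\rho(\kappa)$ has no eigenvector. Hence the two signals are linearly independent.
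\end{proof}

We recall some facts from quantum harmonic analysis \cite{We}. For a trace class operator $K$ on $L^2(\R^d)$, and for an integrable function $m$ on $\R^{2d}$, let
\[
\widehat K(\xi)=\tr(K\rho(-\xi)),\qquad K_m=\int m(\xi)\rho(\xi)\,d\xi .
\]
The map $K\mapsto\widehat K$ is injective. If $m\in C_c^\infty(\R^{2d})$, then $K_m$ has a Schwartz kernel, is of trace class, and satisfies $\widehat{K_m}=m$. These operators are dense in the trace class. By \eqref{weyl},
\begin{equation}\label{conj}
\rho(z)K_m\rho(z)^*=K_{e_zm},\qquad\text{where } e_z(\xi)=e^{2\pi i[z,\xi]} .
\end{equation}
Let $\cA_c$ consist of the compactly supported functions of the form $\int\phi(z)e_z\,dz$ with $\phi\in L^1(\R^{2d})$. This is an algebra which contains $C_c^\infty$ and is closed under translation and complex conjugation. Write $V$ for the covolume of $\Lambda^\circ$.

\begin{lemma}\label{qha}
Suppose that $\{g_\lambda\}_{\lambda\in\Lambda}$ is Bessel, and let $m\in\cA_c$. Then $K_m$ is of trace class, $\widehat{K_m}=m$, and $ma\in\cA_c$. Moreover,
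\begin{equation}\label{poisson}
\sum_{\kappa\in\Lambda^\circ}(ma)(\xi+\kappa)=\frac1V\sum_{\lambda\in\Lambda}\langle K_mg_\lambda,g_\lambda\rangle\,e_\lambda(\xi),
\end{equation}
and the series on the right converges absolutely.
\end{lemma}

\begin{proof}
Write $m=\int\phi(z)e_z\,dz$, and take $\psi\in C_c^\infty$ equal to $1$ on the support of $m$. By \eqref{conj},
\[
K_m=\int\phi(z)\rho(z)K_\psi\rho(z)^*\,dz .
\]
The integral converges in trace norm, which gives the first two claims.

Next, let
\[
q(z)=\langle K_mg_z,g_z\rangle=\int m(\xi)a(\xi)\overline{e_z(\xi)}\,d\xi .
\]
Expand $K_m$ in its singular value decomposition. Moyal's identity
\[
\int|\langle f,g_z\rangle|^2\,dz=\|f\|^2\|g\|^2
\]
shows that $q\in L^1(\R^{2d})$, and the Bessel bound shows that $\sum_\lambda|q(\lambda)|<\infty$. Fourier inversion now gives $ma\in\cA_c$. The left side of \eqref{poisson} is continuous and $\Lambda^\circ$-periodic, and its Fourier coefficients are $q(\lambda)/V$. This proves \eqref{poisson}.
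\end{proof}

Operators of the form in (2) below are called Gabor multipliers \cite{FN}. Their quadratic forms are linear combinations of the intensities.

\begin{theorem}\label{mult}
Suppose that $\{g_\lambda\}_{\lambda\in\Lambda}$ is Bessel and that $a$ does not vanish identically on any coset of $\Lambda^\circ$. For a bounded operator $X$ on $L^2(\R^d)$, the following are equivalent.
\begin{enumerate}
\item If $|\langle f,g_\lambda\rangle|=|\langle h,g_\lambda\rangle|$ for all $\lambda\in\Lambda$, then $\langle Xf,f\rangle=\langle Xh,h\rangle$.
\item There is a bounded sequence $\{x_\lambda\}_{\lambda\in\Lambda}$ such that
\[
Xf=\sum_{\lambda\in\Lambda}x_\lambda\langle f,g_\lambda\rangle g_\lambda\quad\text{for all } f\in L^2(\R^d).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
$(2)\Rightarrow(1)$: We have $\langle Xf,f\rangle=\sum_\lambda x_\lambda|\langle f,g_\lambda\rangle|^2$.

$(1)\Rightarrow(2)$: For $m\in\cA_c$, let $\ell(m)=\tr(XK_m)$. We first show that
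\begin{equation}\label{swap}
\ell\big(m\cdot a(\cdot+\kappa)\big)=\ell\big((ma)(\cdot-\kappa)\big)\quad\text{for all } m\in\cA_c,\ \kappa\in\Lambda^\circ .
\end{equation}
Both arguments of $\ell$ lie in $\cA_c$ by Lemma \ref{qha}.

Write $u\otimes v$ for the operator $f\mapsto\langle f,v\rangle u$. Given $z\in\R^{2d}$, put
\[
u=\check g_{z+\kappa/2},\qquad v=\check g_{z-\kappa/2},\qquad N_z=u\otimes v-v\otimes u .
\]
By Lemma \ref{pairs} and (1), the quadratic form of $X$ takes the same value at $u+iv$ and at $u-iv$. This means that $\langle Xu,v\rangle=\langle Xv,u\rangle$, that is, $\tr(XN_z)=0$. By \eqref{weyl},
\[
\langle\rho(-\xi)u,v\rangle=e^{2\pi i[z,\xi-\kappa/2]}\langle\rho(\kappa-\xi)Jg,Jg\rangle=e_z(\xi-\kappa/2)\,a(\xi-\kappa).
\]
Therefore
\[
\widehat{N_z}(\xi)=e_z(\xi-\kappa/2)\,a(\xi-\kappa)-e_z(\xi+\kappa/2)\,a(\xi+\kappa).
\]
Choose $\phi\in L^1$ with $m(\cdot-\kappa/2)=\int\phi(z)e_z\,dz$, and let $N=\int\phi(z)N_z\,dz$. Then $\tr(XN)=0$ and
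\[
\widehat N(\xi)=m(\xi-\kappa)a(\xi-\kappa)-m(\xi)a(\xi+\kappa).
\]
Since $K\mapsto\widehat K$ is injective, this proves \eqref{swap}.

By the hypothesis on $a$ and the compactness of $\R^{2d}/\Lambda^\circ$, there is a function $0\leq\psi\in C_c^\infty$ such that
\[
\Psi(\xi)=\sum_{\kappa\in\Lambda^\circ}(\psi|a|^2)(\xi+\kappa)>0\quad\text{for all }\xi .
\]
We have $\psi\overline a\in\cA_c$, so $\Psi$ has an absolutely convergent Fourier series by \eqref{poisson}. By Wiener's lemma, so does $1/\Psi$. Hence $\tau=\psi\overline a/\Psi$ belongs to $\cA_c$, and
\[
\sum_{\kappa\in\Lambda^\circ}(\tau a)(\xi+\kappa)=1\quad\text{for all }\xi .
\]

Let $m\in\cA_c$. We apply \eqref{swap} to the functions $m\cdot\tau(\cdot+\kappa)$, of which only finitely many are non-zero, and obtain
\[
\ell(m)=\sum_{\kappa\in\Lambda^\circ}\ell\big(m\cdot\tau(\cdot+\kappa)\,a(\cdot+\kappa)\big)
=\ell\Big(\tau\sum_{\kappa\in\Lambda^\circ}(ma)(\cdot-\kappa)\Big).
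\]
By \eqref{poisson} and \eqref{conj}, it follows that
\[
\tr(XK_m)=\sum_{\lambda\in\Lambda}x_\lambda\langle K_mg_\lambda,g_\lambda\rangle,\qquad
x_\lambda=\frac1V\tr\big(X\rho(\lambda)K_\tau\rho(\lambda)^*\big).
\]
The sequence $\{x_\lambda\}$ is bounded. By the Bessel bound, both sides of the first identity are continuous functions of $K_m$ in trace norm. So the identity holds for every trace class operator in place of $K_m$. Applying it to rank one operators gives (2).
\end{proof}

\begin{remark}
The hypotheses of Theorem \ref{mult} hold on every lattice for Gaussian windows. For $d=1$ they also hold for every Hermite function, because its ambiguity function has a bounded zero set.
\end{remark}

\section{Norm and local phase retrieval by planes}

In this section the window is replaced by a two-dimensional subspace $W\subset L^2(\R^d)$. We write $P_z$ for the orthogonal projection onto $\rho(z)W$. There is still only one real number, $\|P_\lambda f\|$, recorded at each lattice point. We work on the lattices
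\[
\Lambda_b=\Z^d\times b\Z^d,\qquad 0<b\leq\tfrac1{52}.
\]

The construction uses the perfect Golomb ruler
\[
\cR=\{0,1,4,6\}.
\]
Each integer $r$ with $1\leq|r|\leq6$ is the difference of exactly one ordered pair of elements of $\cR$. Let $C=[0,2]^d$ and $e=(4,0,\ldots,0)\in\Z^d$. Let $\gamma,\eta\in L^2(\R^d)$ be unit vectors vanishing outside $C$, and assume that $\gamma\neq0$ almost everywhere on $C$. Define
\begin{equation}\label{plane}
w_1=\frac12\sum_{j\in\cR}\gamma(\cdot-je),\qquad w_2=\eta(\cdot-3e),\qquad W=\spn\{w_1,w_2\}.
\end{equation}
The five translates have disjoint supports, so $\{w_1,w_2\}$ is orthonormal.

For $f\in L^2(\R^d)$ and $k\in\Z^d$, let
\begin{align*}
F_k(\omega)&=\int f(t)\overline{\gamma(t-k)}e^{-2\pi i\omega\cdot t}\,dt,\\
\widetilde F_k(\omega)&=\int f(t)\overline{\eta(t-k)}e^{-2\pi i\omega\cdot t}\,dt .
\end{align*}
These are Fourier transforms of integrable functions supported in $k+C$, so they are entire. For a second signal $h$, define $H_k$ and $\widetilde H_k$ in the same way. On $\R^d$ we put
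\[
D_k=|F_k|^2-|H_k|^2,\qquad \widetilde D_k=|\widetilde F_k|^2-|\widetilde H_k|^2 .
\]

We begin with the linear information in the measurements. As in off-axis holography, interference terms are separated by their displacements.

\begin{lemma}\label{channels}
Suppose that $\|P_\lambda f\|=\|P_\lambda h\|$ for all $\lambda\in\Lambda_b$. Then for every $k\in\Z^d$, the following identities hold on $\R^d$:
\begin{equation}\label{cross}
F_{k+re}\overline{F_k}=H_{k+re}\overline{H_k}\qquad(1\leq|r|\leq6),
\end{equation}
\begin{equation}\label{diag}
\frac14\sum_{j\in\cR}D_{k+je}+\widetilde D_{k+3e}=0 .
\end{equation}
\end{lemma}

\begin{proof}
For all $k\in\Z^d$ and $\omega\in\R^d$,
\[
\|P_{(k,\omega)}f\|^2=\frac14\sum_{j,j'\in\cR}F_{k+je}(\omega)\overline{F_{k+j'e}(\omega)}+|\widetilde F_{k+3e}(\omega)|^2 .
\]
The term with indices $j,j'$ is the Fourier transform of an integrable function supported in $(j-j')e+[-2,2]^d$. The last term is the Fourier transform of one supported in $[-2,2]^d$. Hence
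\[
\|P_{(k,\omega)}f\|^2-\|P_{(k,\omega)}h\|^2
\]
is the Fourier transform of an integrable function $\Phi_k$ supported in $[-26,26]^d$. Since $1/b\geq52$, the hypothesis says that all Fourier coefficients of $\Phi_k$ on the centered cube of side $1/b$ vanish. So $\Phi_k=0$.

The cubes $re+[-2,2]^d$ with $|r|\leq6$ have disjoint interiors. Restricting $\Phi_k$ to the cube with $r=0$ gives \eqref{diag}. For $r\neq0$, exactly one pair $(j,j')$ contributes to the corresponding cube. As $k$ is arbitrary, this gives \eqref{cross}.
\end{proof}

The next theorem is the nonlinear step. It separates the two spectrograms which are added together in \eqref{diag}.

\begin{theorem}\label{split}
Let $W$ be the plane \eqref{plane}, and let $f,h\in L^2(\R^d)$ satisfy $\|P_\lambda f\|=\|P_\lambda h\|$ for all $\lambda\in\Lambda_b$. Then
\[
|F_k(\omega)|=|H_k(\omega)|\quad\text{and}\quad|\widetilde F_k(\omega)|=|\widetilde H_k(\omega)|
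\]
for all $k\in\Z^d$ and $\omega\in\R^d$.
\end{theorem}

\begin{proof}
By \eqref{diag}, it is enough to show that every $D_k$ vanishes. Suppose that $D_k\not\equiv0$ for some $k$.

Call an integer $r$ with $1\leq|r|\leq6$ \emph{occupied} if $F_{k+re}$ and $H_{k+re}$ are not both identically zero. If $r$ is not occupied, then $f=h=0$ almost everywhere on $k+re+C$, because $\gamma\neq0$ almost everywhere on $C$. In that case,
\begin{equation}\label{empty}
D_{k+re}=\widetilde D_{k+re}=0 .
\end{equation}

We claim that distinct occupied integers differ by at least $7$. A non-zero entire function vanishes only on a null subset of $\R^d$. So we can choose $\omega\in\R^d$ such that $D_k(\omega)\neq0$ and such that the numbers
\[
x_r=F_{k+re}(\omega),\qquad y_r=H_{k+re}(\omega)
\]
are not both zero for any occupied $r$. Interchanging $f$ and $h$ if necessary, assume that $|x_0|>|y_0|$. By \eqref{cross},
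\[
x_r=\theta y_r\quad(1\leq|r|\leq6),\qquad\text{where }\theta=\overline{y_0}/\overline{x_0},\quad|\theta|<1 .
\]
In particular, $y_r\neq0$ for every occupied $r$. If $r$ and $r'$ were occupied with $1\leq|r-r'|\leq6$, then \eqref{cross}, applied at $k+r'e$, would give
\[
y_r\overline{y_{r'}}=x_r\overline{x_{r'}}=|\theta|^2\,y_r\overline{y_{r'}} .
\]
This is impossible, and the claim follows. Consequently there are at most two occupied integers, and at most one of them satisfies $|r|\leq3$.

Call $j\in\cR$ \emph{blocked} if $j+r\in\cR\cup\{3\}$ for some occupied $r$. For each occupied $r$, exactly one $j\in\cR$ satisfies $j+r\in\cR$. This blocks at most two elements of $\cR$. The equation $j+r=3$ requires $|r|\leq3$, so it blocks at most one more. Since $\cR$ has four elements, some $j\in\cR$ is not blocked.

For this $j$, apply \eqref{diag} with $k-je$ in place of $k$:
\[
\frac14D_k+\frac14\sum_{j'\in\cR\setminus\{j\}}D_{k+(j'-j)e}+\widetilde D_{k+(3-j)e}=0 .
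\]
The integers $j'-j$ and $3-j$ have absolute values between $1$ and $6$, and none of them is occupied. By \eqref{empty} we get $D_k=0$, a contradiction.
\end{proof}

To compare this with Corollary \ref{gabor}, we compute the optimal bounds. Each of $w_1$ and $w_2$ is supported in a cube of side at most $1/b$. Parseval's identity therefore gives, as in \cite{DGM},
\begin{equation}\label{painless}
\sum_{\lambda\in\Lambda_b}\|P_\lambda f\|^2=b^{-d}\int|f(t)|^2\,\Theta(t)\,dt,
\end{equation}
where
\[
\Theta(t)=\sum_{k\in\Z^d}\big(|\gamma(t-k)|^2+|\eta(t-k)|^2\big).
\]
So $B/A$ is the ratio of the essential supremum of $\Theta$ to its essential infimum.

\begin{theorem}\label{anyratio}
Let $d\geq1$, $0<b\leq1/52$ and $1\leq s\leq\infty$. There is a plane $W\subset L^2(\R^d)$ such that $\{\rho(\lambda)W\}_{\lambda\in\Lambda_b}$ does norm retrieval and its optimal bounds satisfy $B/A=s$.
\end{theorem}

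\begin{proof}
In \eqref{plane}, take $\gamma=2^{-d/2}\mathbf 1_C$ and $\eta=\sqrt p$, where $p$ is a probability density on $[0,1]^d$. Then $\sum_k|\gamma(t-k)|^2=1$ almost everywhere. By Plancherel's theorem,
\[
\|f\|^2=\sum_{k\in\Z^d}\int|F_k(\omega)|^2\,d\omega .
\]
Hence the family does norm retrieval by Theorem \ref{split}.

On $[0,1]^d$ we have $\Theta=1+p$. If $s\leq3$, let $p$ take the values $1\pm2(s-1)/(s+1)$ on the two halves of the cube. If $3<s<\infty$, let $p$ equal $s-1$ on a set of measure $1/(s-1)$ and $0$ elsewhere. If $s=\infty$, let $p$ be essentially unbounded. In each case $B/A=s$ by \eqref{painless}.
\end{proof}

\begin{remark}
For $1<s<\infty$, the norm is not given by any formula $\|f\|^2=\sum_\lambda x_\lambda\|P_\lambda f\|^2$ with bounded weights. Every translate of such a sequence of weights would work as well. Applying an invariant mean on $\Lambda_b$ would then give constant weights, and hence $s=1$. In this respect the planes above behave like the three hyperplanes of \cite[Theorem 2.5]{TH}.
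\end{remark}

For $d=1$, a suitable choice of $\eta$ recovers much more than the norm. We use the following lemma, which is known in optics as the method of exponential apodization \cite{Wa}. We include the short proof.

\begin{lemma}\label{twolines}
Let $u,v\in L^1(\R)$ have compact support, and let $\sigma>0$. If their Fourier transforms satisfy $|\widehat u|=|\widehat v|$ on $\R$ and on $\R+i\sigma$, then $v=cu$ for some $c$ with $|c|=1$.
\end{lemma}

\begin{proof}
We may assume that $u$ and $v$ are non-zero. The meromorphic function $q=\widehat v/\widehat u$ is unimodular on both lines. By analytic continuation,
\[
q(z)\overline{q(\overline z)}=1\quad\text{and}\quad q(z+i\sigma)\overline{q(\overline z+i\sigma)}=1 .
\]
Together these give $q(z+i\sigma)=q(z-i\sigma)$. If $q$ had a zero or a pole at $z_0$, then $\widehat v$ or $\widehat u$ would vanish at all the points $z_n=z_0+2i\sigma n$. After multiplication by an exponential, each of these two functions is bounded in the upper half-plane. So its zeros there satisfy the Blaschke condition
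\[
\sum\frac{\operatorname{Im}z}{1+|z|^2}<\infty,
\]
which the points $z_n$ violate. Thus $\widehat u$ and $\widehat v$ have the same zeros, with multiplicities. By Hadamard's factorization theorem, $q(z)=ce^{\zeta z}$ for some $c,\zeta\in\mathbb C$. Since $|q|=1$ on both lines, $\zeta=0$ and $|c|=1$.
\end{proof}

\begin{theorem}\label{local}
Let $d=1$ and $0<b\leq1/52$. Let $W$ be the plane \eqref{plane}, where $\eta(t)$ is a constant multiple of $e^t\gamma(t)$. If $f,h\in L^2(\R)$ satisfy $\|P_\lambda f\|=\|P_\lambda h\|$ for all $\lambda\in\Lambda_b$, then there are unimodular constants $c_k$ such that
\[
h=c_kf\quad\text{almost everywhere on }[k,k+2],\ \text{ for every }k\in\Z .
\]
In particular, $|h|=|f|$ almost everywhere, and the family does norm retrieval. If in addition $\int_k^{k+1}|f|^2>0$ for every $k\in\Z$, then $h=cf$ for a single unimodular constant $c$.
\end{theorem}

\begin{proof}
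Fix $k$, and let $u=f\,\overline{\gamma(\cdot-k)}$ and $v=h\,\overline{\gamma(\cdot-k)}$. Then $F_k=\widehat u$ and $H_k=\widehat v$. Up to a common non-zero factor, $\widetilde F_k(\omega)$ and $\widetilde H_k(\omega)$ equal $\widehat u(\omega+\frac{i}{2\pi})$ and $\widehat v(\omega+\frac{i}{2\pi})$. Theorem \ref{split} and Lemma \ref{twolines} give $v=c_ku$ with $|c_k|=1$. Since $\gamma\neq0$ almost everywhere on $[0,2]$, we get $h=c_kf$ on $[k,k+2]$. If $f$ is not zero almost everywhere on $[k,k+1]$, then $c_{k-1}=c_k$. This proves the last claim.
\end{proof}

\begin{example}
In Theorem \ref{local}, let $\gamma\in C_c^\infty(\R)$ be supported in $[0,2]$ and vanish there only at $0$, $1$ and $2$. Then $\Theta$ is continuous and $\Theta(0)=0$, so $A=0$ by \eqref{painless}. The shifts of this plane of smooth functions have no lower frame bound, and yet they determine $|f|$ for every $f\in L^2(\R)$. By Corollary \ref{gabor}, a Gabor system of vectors with $A=0$ does not determine $\|f\|$ up to any bounded factor.
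\end{example}

\begin{remark}
Dimension two is the least possible in Theorem \ref{anyratio} for $s>1$, by Corollary \ref{gabor}. It is also the least possible in Theorem \ref{local}. Indeed, $(0,1)\in\Lambda_b^\circ$. So by Lemma \ref{pairs}, for any window $g$ the two signals
\[
(1\pm ie^{2\pi it})\,g(-t)
\]
have the same intensities on $\Lambda_b$, while their moduli are different.
\end{remark}

\begin{remark}
Some condition on gaps is needed for the last claim of Theorem \ref{local}, since compactly supported windows cannot compare the phases of widely separated parts of a signal. We do not know whether the lattice shifts of some finite-dimensional subspace do phase retrieval on all of $L^2(\R)$. We have made no attempt to optimize the constant $52$.
\end{remark}

\end{document}
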